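\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\iso}[1]{\widetilde{#1}}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\SEP}{SEP}

\allowdisplaybreaks

\title[Transportation inequalities and perturbations]{Transportation cost
inequalities for perturbations of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every convex body $K\subset\R^n$ and every $r\ge2$ we determine, up to
absolute constants, the best transportation cost and logarithmic Sobolev
constants of an isotropic body within Banach--Mazur distance $r$ of $K$.
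We also show that an isotropic body of diameter $O(\sqrt n)$ is within
distance $1+\eps$ of an isotropic body whose logarithmic Sobolev constant
is at least of order $\eps^5$, whatever the dimension. For symmetric $K$
the best constants can be expressed through random partitions of the
associated normed space.
\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Throughout, $|x|$ is the Euclidean norm of $x\in\R^n$, $B_p^n$ is the unit
ball of $\ell_p^n$, $|A|$ is the volume of a set $A$, and $m_A$ is
normalized Lebesgue measure on $A$. Log-concave measures are always
probability measures with a density. The covariance matrix of $\mu$ is
$\Sigma_\mu$. In this and similar notation a convex body $K$ stands for
$m_K$, and a random vector for its law. The letters $c,C$ denote positive
absolute constants whose values may change, and $a\approx b$ means
$ca\le b\le Ca$.

Write $W_p$ for the Wasserstein distance and $H(\cdot|\cdot)$ for relative
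entropy. The {\em transportation cost constant} $\tau_p(\mu)$ and the
{\em logarithmic Sobolev constant} $\rho(\mu)$ are the best constants in
$$\tau_p\,W_p(\mu,\nu)^2\le 2H(\nu|\mu),\qquad
\rho\int g^2\log g^2\,d\mu\le 2\int|\nabla g|^2\,d\mu,$$
where $\nu$ ranges over probability measures and $g$ over smooth functions
with $\int g^2d\mu=1$. By the Otto--Villani theorem \cite{OV} and
H\"older's inequality,
\begin{equation}\label{E:chain}
\rho(\mu)\le\tau_2(\mu)\le\tau_1(\mu).
\end{equation}

As an approach to the slicing problem, Meckes \cite{Meckes} proposed
replacing a convex body by a similar one for which $\tau_1$ is large in
isotropic position. Here we ask for which bodies this can be done, and
exactly how large $\tau_1$ can be made. The next section states the answer
when similarity is measured by Banach--Mazur distance. It is sharp up to
absolute constants for each body and each distance $r\ge2$. At distance
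$1+\eps$ our lower bound loses a power of $\eps$. The proof occupies
Sections \ref{S:Strong} and \ref{S:Functional}, and relies on a recent
theorem of Brazitikos \cite{Braz} together with the solution of the KLS
conjecture \cite{BKL}. In the last section we restate the answer for
symmetric bodies in terms of random partitions.

\section{The isomorphic problem}\label{S:Iso}

Our reference for isotropic bodies and log-concave measures is
\cite{BGVV}. If $K$ is a convex body with centroid $b$, its
{\em isotropic image} is
$$\iso K=L_K\Sigma_K^{-1/2}(K-b),$$
where the isotropic constant $L_K$ is chosen so that $|\iso K|=1$. By the
theorem of Klartag and Lehec \cite{KL}, $L_K\approx1$. The Banach--Mazur
distance $d(B,K)$ is the least $r\ge1$ such that
$K\subset T(B)\subset rK+z$ for some affine map $T$ and some $z\in\R^n$.

Define
$$\Delta(K)=\inf_\mu\ \diam\bigl(\Sigma_\mu^{-1/2}K\bigr),$$
where $\mu$ runs over the log-concave measures supported in $K$. This is an
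affine invariant, and it is immediate from the definition that
\begin{equation}\label{E:Delta}
\sqrt n\le\Delta(K)\le C\diam\iso K,\qquad
\Delta(K)\le d(B,K)\,\Delta(B).
\end{equation}
It gives an obstruction to transportation inequalities, for the same reason
that isotropic $\psi_2$-bodies have small diameter (cf.\ \cite{Paouris}).

\begin{lemma}\label{T:Upper}
Let $B$ be a convex body. If $|A|>0$ and both $A$ and $A+v$ are contained in
$B$, then
$$\tau_1(B)\,|v|^2\le 8\log\frac{|B|}{|A|}.$$
In particular $\tau_1(B)\le Cn/(\diam B)^2$.
\end{lemma}
\begin{proof}
Both $m_A$ and $m_{A+v}$ have entropy $\log(|B|/|A|)$ relative to $m_B$,
and $W_1(m_A,m_{A+v})=|v|$. The triangle inequality gives the first claim.
For the second take $A=(B+x)/2$ and $v=(y-x)/2$ with $x,y\in B$.
\end{proof}

Our main result is that, once perturbations are allowed, there is no other
obstruction.

\begin{thm}\label{T:Main}
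Let $K\subset\R^n$ be a convex body.
\begin{enumerate}
\item For each $0<\eps\le1$ there is a convex body $B$ with
$d(B,K)\le1+\eps$ and
$$\rho(\iso B)\ge c\,\eps^5\,\frac{n}{\Delta(K)^2}.$$
\item If $\kappa$ is any of $\rho,\tau_2,\tau_1$, then for each $r\ge2$,
$$\sup_{d(B,K)\le r}\kappa(\iso B)\approx
\min\left\{1,\frac{r^2n}{\Delta(K)^2}\right\}.$$
\end{enumerate}
If $K$ is centrally symmetric, then in both parts $B$ may be required to be
centrally symmetric, and $\eps^5$ may be replaced by $\eps^3$.
\end{thm}

Thus, for a suitable absolute constant $c_0$, the distance from $K$ to the
class of isotropic bodies with $\rho\ge c_0$ is of order
$\Delta(K)/\sqrt n$. By (\ref{E:Delta}), the first part has the following
consequence.

\begin{cor}\label{T:Diam}
Let $K$ be isotropic with diameter $D$, and let $0<\eps\le1$. There is an
isotropic body $B$ with $d(B,K)\le1+\eps$ and $\rho(B)\ge c\,\eps^5n/D^2$.
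\end{cor}

Let us compare this with earlier work. For $K$ itself, Bobkov's estimate
\cite{Bobkov} gives $\rho(K)\ge c/D^2$, and Lee and Vempala \cite{LV}
proved the optimal bound $\rho(K)\ge c/D$. Since $D\le Cn$, for fixed $\eps$
the order in Corollary \ref{T:Diam} is never worse, and when
$D\approx\sqrt n$ it is $1$ instead of $n^{-1/2}$. A recent preprint
\cite{OpenAI} proves Bizeul's conjecture \cite{Bizeul} that $\rho$ is
determined, for log-concave measures, by the subgaussian constants of linear
functionals. This makes the three constants in (\ref{E:chain}) comparable,
but does not say how far a perturbation can improve them, and we shall not
invoke it. Brazitikos \cite[Theorem 10.1]{Braz} obtains
$\rho\ge c/\log(en)$ on a convex subset carrying most of the volume of an
isotropic body. Such a subset may be far from the body in Banach--Mazur
distance.

The difficulty in Theorem \ref{T:Main} lies in the requirement of isotropic
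position. Adding a Euclidean term to a norm makes it uniformly convex, and
uniform convexity is a classical source of concentration (cf.\ \cite{BL}).
But a bounded perturbation can change the covariance drastically. A cylinder
and its inscribed double cone are within distance $2$, and their variances
along the axis differ by a factor of order $n^2$. We therefore need a
perturbation which keeps the variance bounded below in every direction at
once.

We do not know the best power of $\eps$ in Theorem \ref{T:Main}. The next
example shows that it is at least $1$.

\begin{prop}\label{T:Example}
Let $n\ge4$ and $K=nB_1^n\cap3\sqrt nB_2^n$. Then
$\diam\iso K\le3\sqrt n$, and whenever $d(B,K)\le1+\eps$ with
$0\le\eps\le1$,
$$\tau_1(\iso B)\le C\bigl(\eps+n^{-1/2}\bigr).$$
\end{prop}
\begin{proof}
The first claim holds because $\Sigma_K$ is scalar and $[-1,1]^n\subset K$.
Suppose that $K\subset B\subset(1+\eps)K+z$. The trace of $\Sigma_B$ is at
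most $(\diam B)^2\le144n$, so $\inprod{\Sigma_Be_i}{e_i}\le144$ for some
$i$. Hence the vector $v=2\sqrt n\,e_i$ has length at least $c\sqrt n$ after
$B$ is made isotropic. The set
$$A=(1-n^{-1/2})\bigl(nB_1^n\cap2\sqrt nB_2^n\bigr)-\sqrt n\,e_i$$
and its translate $A+v$ lie in $K$. The mean of $|x|^2$ over $nB_1^n$ is
less than $2n$, so $|A|\ge\frac12e^{-2\sqrt n}|K|$ by Markov's inequality.
Since $|B|\le e^{\eps n}|K|$, Lemma \ref{T:Upper} applied to $\iso B$
completes the proof.
\end{proof}

Finally we consider the measure of similarity used in \cite{Meckes}, the
volume ratio $\vr(B,K)=\min(|B|/|T(K)|)^{1/n}$, with the minimum taken over
affine images $T(K)\subset B$. Here the direction of the inclusion matters.

\begin{cor}\label{T:vr}
Let $K\subset\R^n$ be a convex body.
\begin{enumerate}
\item Every isotropic $B$ satisfies
$\vr(B,K)\,\tau_1(B)^{-1/2}\ge c\,\vr(B_2^n,K)$.
\item For each $0<\eps\le1$ there is an isotropic $B$ with
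$\vr(K,B)\le1+\eps$ and $\rho(B)\ge c\,\eps^5$.
\end{enumerate}
\end{cor}
\begin{proof}
By Lemma \ref{T:Upper},
$\vr(B_2^n,B)\le Cn^{-1/2}\diam B\le C\tau_1(B)^{-1/2}$, and (1) follows
since volume ratios are submultiplicative. In (2), if $\eps<1/n$ we may take
$B=\iso K$, for which $\rho\ge c/n$ by \cite{LV}. Otherwise let
$K_1=\iso K\cap2L_K\sqrt nB_2^n$. Then $|K_1|\ge3/4$, so
$\vr(K,K_1)\le1+\eps/3$. The one-dimensional marginals of $m_{K_1}$ have
densities at most $C$, so $\Sigma_{K_1}\ge cI$ and
$\Delta(K_1)\le C\sqrt n$. Apply Theorem \ref{T:Main} to $K_1$ with
$\eps/3$.
\end{proof}

By the first part, the bound on $L_K$ in \cite[Lemma 1]{Meckes} is, up to a
constant, always at its best when the comparison body is a Euclidean ball.

\section{Strongly log-concave measures}\label{S:Strong}

Let $\gamma$ denote the standard Gaussian measure, and also its density. A
probability measure is {\em strongly log-concave} if it has a log-concave
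density with respect to $\gamma$. Such a measure has $\rho\ge1$ by the
Bakry--\'Emery criterion (see \cite{BL}), and so its covariance is at most
$I$. The following result supplies the lower bound on variances which we
need.

\begin{thm}\label{T:Strong}
If a convex body $K$ supports a log-concave measure with covariance $I$, then
it supports a strongly log-concave measure with covariance at least $cI$.
\end{thm}

We start from a result of Brazitikos \cite[Theorem 5.1]{Braz}. If $\mu$ is
centered and log-concave with covariance $I$ and Poincar\'e constant $C_P$,
he constructs a measure below $\mu$ in the convex order whose Fisher
information matrix is at most $CC_PI$. By \cite{BKL}, $C_P\le C$. Writing
$\phi^2$ for the density of this measure, we obtain the following statement.

\begin{thm}[Brazitikos]\label{T:Braz}
Suppose that a convex body $K$ supports a centered log-concave measure with
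covariance $I$. Then there is a nonnegative $\phi\in H^1(\R^n)$, vanishing
outside $K$, such that for all unit vectors $u$,
$$\int\phi^2=1,\qquad\int(\partial_u\phi)^2\le C,\qquad
\int\inprod xu^2\phi^2\le1.$$
\end{thm}

To gain strong log-concavity we replace $\phi$ by the ground state of an
Ornstein--Uhlenbeck operator. Such ground states were used by Colbrook and
Stepaniants \cite{CS} in their proof of the reverse Faber--Krahn inequality.
A fixed operator controls only an average of the directional energies. The
next lemma chooses the operator so as to control their maximum. Its second
case is needed only in Section \ref{S:Partitions}.

\begin{lemma}\label{T:Select}
Let $\Omega\subset\R^n$ be bounded, open and convex, and let
$N_1,\dots,N_m$ be norms on $\R^n$ induced by inner products. Suppose that
either
\begin{enumerate}
\item[(a)] $\nu=\gamma$ and $q=2$, or
\item[(b)] $\nu$ is Lebesgue measure, $n\ge2$ and $1<q<\infty$.
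\end{enumerate}
Let $\mathcal G$ be the set of nonnegative $g\in W^{1,q}_0(\Omega)$ with
$\int g^qd\nu=1$, and let $E_i(g)=\int N_i(\nabla g)^qd\nu$. If
$\max_iE_i(g_0)<a$ for some $g_0\in\mathcal G$, then $\max_iE_i(g)<a$ for
some log-concave $g\in\mathcal G$.
\end{lemma}
\begin{proof}
Choose an integer $k\ge1$ with $\sum_iE_i(g_0)^k<a^k$. By Rellich's theorem
and weak lower semicontinuity, $\sum_iE_i^k$ attains its minimum over
$\mathcal G$ at some $g$. Then $\max_iE_i(g)<a$, and it remains to show that
$g$ is log-concave.

We use the familiar convexity of $E_i$ in the variable $g^q$
(cf.\ \cite{BK}). For $h\in\mathcal G$ and $0\le s\le1$, the function
$g_s=((1-s)g^q+sh^q)^{1/q}$ lies in $\mathcal G$. By the chain rule and
H\"older's inequality,
$$N_i(\nabla g_s)^q\le(1-s)N_i(\nabla g)^q+sN_i(\nabla h)^q
\quad\mbox{a.e.}$$
Therefore
$$\sum_iE_i(g)^k\le\sum_i\bigl((1-s)E_i(g)+sE_i(h)\bigr)^k.$$
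Differentiating at $s=0$ gives $\sum_iw_iE_i(g)\le\sum_iw_iE_i(h)$, where
$w_i=E_i(g)^{k-1}>0$. Thus $g$ is a nonnegative minimizer on
$W_0^{1,q}(\Omega)$ of the Rayleigh quotient
$$\frac{\int\Phi(\nabla g)\,d\nu}{\int|g|^q\,d\nu},\qquad
\Phi=\sum_iw_iN_i^q.$$

In case (b), Mosconi, Riey and Squassina \cite{MRS} prove that such a
minimizer on a bounded convex domain is log-concave whenever $\Phi$ is
strictly convex, positively $q$-homogeneous and positive away from the
origin. Our $\Phi$ has these properties.

In case (a) we follow Brascamp and Lieb \cite{BrL}. Here
$\Phi(\xi)=\inprod{M\xi}{\xi}$ with $M$ positive definite. The diffusion
associated with this Dirichlet form, started at $x$, is $e^{-tM}x+G_t$, where
$G$ is a continuous Gaussian process which does not depend on $x$. Since
Gaussian measures are log-concave and $\Omega$ is convex,
$$u_T(x)=\Prob\bigl(e^{-tM}x+G_t\in\Omega\mbox{ for all }0\le t\le T\bigr)$$
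is a log-concave function of $x$. It is the image of the constant function
$1$ under the Dirichlet semigroup, whose generator has discrete spectrum and
a simple first eigenvalue $\lambda$. So $e^{\lambda T}u_T$ converges in
$L^2(\gamma)$ to a positive multiple of $g$ as $T\to\infty$, and $g$ is
log-concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Strong}]
Translations preserve strong log-concavity, so we may assume that the given
measure is centered. Let $\Omega$ be the interior of $K$. If
$\psi\in H_0^1(\Omega)$, $\int\psi^2=1$ and $g=\psi/\sqrt\gamma$, then
$\sqrt\gamma\,\nabla g=\nabla\psi+x\psi/2$. Integrating by parts, we get for
each unit vector $u$
\begin{equation}\label{E:ground}
4\int(\partial_ug)^2\,d\gamma
=4\int(\partial_u\psi)^2-2+\int\inprod xu^2\psi^2.
\end{equation}

The function $\phi$ of Theorem \ref{T:Braz} belongs to $H_0^1(\Omega)$
because $\Omega$ is convex. By (\ref{E:ground}), $g_0=\phi/\sqrt\gamma$
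satisfies $\int(\partial_ug_0)^2d\gamma\le C$ for every unit vector $u$.
Take a $\frac12$-net $u_1,\dots,u_m$ of the unit sphere, and apply Lemma
\ref{T:Select}(a) with
$$N_i(\xi)^2=\inprod{u_i}{\xi}^2+|\xi|^2/n.$$
We obtain a log-concave $g\in H_0^1(\Omega)$ with $\int g^2d\gamma=1$ and
$\|\partial_{u_i}g\|_{L^2(\gamma)}\le C$ for all $i$. Since
$u\mapsto\|\partial_ug\|_{L^2(\gamma)}$ is a seminorm, twice this bound
holds on the whole sphere.

Let $\psi=g\sqrt\gamma$. The measure with density $\psi^2$ is strongly
log-concave and supported in $K$, and (\ref{E:ground}) gives
$\int(\partial_u\psi)^2\le C$ for every unit vector $u$. If $b$ is its mean
and $\Sigma$ its covariance, then, as in the Cram\'er--Rao inequality,
\[
1=-2\int\inprod{x-b}{u}\psi\,\partial_u\psi
\le C\inprod{\Sigma u}{u}^{1/2}.\qedhere
\]
\end{proof}

\section{Functional inequalities for the perturbed body}\label{S:Functional}

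As in Klartag's solution of the isomorphic slicing problem \cite{Klartag},
we pass from measures to bodies by a construction of Ball \cite{Ball} (see
also \cite[Section 2.5]{BGVV}). If $f$ is log-concave, integrable and
positive near the origin, and
\begin{equation}\label{E:Ball}
F(x)=n\int_0^\infty s^{n-1}f(sx)\,ds,\qquad B_f=\{x:F(x)\ge1\},
\end{equation}
then $B_f$ is a convex body of volume $\int f$. Note that $F$ is positively
homogeneous of degree $-n$.

We shall use three known facts. The first is a theorem of E.~Milman
\cite{Milman}. Suppose that $\mu$ is log-concave, and that for each
$1$-Lipschitz $\varphi$ there is a number $a$ with
\begin{equation}\label{E:conc}
\mu(|\varphi-a|\ge s)\le Ce^{-\alpha s^2}\quad\mbox{for all }s>0.
\end{equation}
Then $\rho(\mu)\ge c\alpha$. The second is due to Bobkov and Madiman
\cite{BM}: if $Z$ has a density proportional to a log-concave function $f$ on
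$\R^n$, then
\begin{equation}\label{E:info}
\Prob\bigl(|\log f(Z)-\E\log f(Z)|\ge un\bigr)\le3e^{-cnu^2}
\quad\mbox{for }0\le u\le1.
\end{equation}
Third, a centered log-concave random variable with variance $\sigma^2$ has
density at most $1/\sigma$, and takes each sign with probability at least
$1/e$. We also recall that any density on $\R$ which is bounded by $a$ has
variance at least $1/(12a^2)$.

\begin{prop}\label{T:Transfer}
Let $K\subset\R^n$ be a convex body of diameter $D$. Let $Z$ be a centered
random vector with a log-concave density $f\le e^n$ with respect to $m_K$,
where $f=0$ outside $K$. Then $f(0)\ge1$, and $B=B_f$ satisfies
$$\Sigma_B\ge c\,\Sigma_Z,\qquad
\rho(B)\ge c\min\left\{\rho(Z),\frac n{D^2}\right\}.$$
\end{prop}
\begin{proof}
Let $U$ be uniform on $[0,1]$ and independent of $Z$, and put
$$R=\bigl(UF(Z)\bigr)^{1/n}.$$
Integration in polar coordinates shows that $RZ$ has law $m_B$. The idea is
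that $R$ fluctuates only at the scale $n^{-1/2}$.

The number $h=\E\log f(Z)$ is a relative entropy, so $0\le h\le n$. Jensen's
inequality gives $f(0)\ge e^h\ge1$. Hence for $0<s\le1$,
$$f(sx)\ge f(x)^s\ge e^{-n(1-s)}f(x)\ge s^nf(x),$$
and therefore
\begin{equation}\label{E:Ff}
F\ge f/2.
\end{equation}

Each of the events $U\le1/16$ and $f(Z)\le1/16$ has probability at most
$1/16$. By (\ref{E:Ff}), with probability at least $7/8$ we have
$R^n\ge2^{-9}$, and so $R\ge2^{-9}$. Fix $\theta\ne0$ and let $\sigma^2$ be
the variance of $\inprod Z\theta$. Then
$\Prob(\inprod Z\theta\ge\sigma/10)\ge1/e-1/10>1/4$. Consequently
$$\Prob\bigl(\inprod{RZ}\theta\ge2^{-9}\sigma/10\bigr)\ge\frac18,\qquad
\Prob\bigl(\inprod{RZ}\theta\le0\bigr)\ge\frac1e.$$
This proves that $\Sigma_B\ge c\Sigma_Z$.

Next we reverse (\ref{E:Ff}) on average. By homogeneity,
$|\{F\ge s\}|=|B|/s=|K|/s$, so $F$ maps the measure $dx/|K|$ to $s^{-2}ds$.
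Split $K$ according to whether $F\le1$, $1<F\le e^n$, or $F>e^n$. Using the
Cauchy--Schwarz inequality on the first two pieces and $f\le e^n$ on the
third, we find
\begin{align*}
\E\sqrt{\frac{F(Z)}{f(Z)}}=\int\sqrt{Ff}\,dm_K
&\le1+\left(\int_1^{e^n}\frac{ds}s\right)^{1/2}
+e^{n/2}\int_{e^n}^\infty\frac{ds}{s^{3/2}}\\
&=3+\sqrt n.
\end{align*}
Together with (\ref{E:Ff}) and $\E U^{-1/2}=2$, this shows that
$\zeta=\log(UF(Z)/f(Z))$ satisfies $\E e^{|\zeta|/2}\le12\sqrt n$. Thus for
$n^{-1/2}\le u\le1$,
$$\Prob(|\zeta|\ge un)\le12\sqrt n\,e^{-\sqrt n/4}e^{-un/4}
\le24e^{-nu^2/4},$$
and the final bound is trivial for $u<n^{-1/2}$. Let $r_0=e^{h/n}\in[1,e]$.
Since $n\log(R/r_0)=\zeta+\log f(Z)-h$, it follows from (\ref{E:info}) that
$$\Prob\bigl(|\log(R/r_0)|\ge2u\bigr)\le Ce^{-cnu^2}
\quad\mbox{for }0\le u\le1.$$
Outside this event $|RZ-r_0Z|\le CuD$, because $0\in K$ and so $|Z|\le D$.
Moreover $f\le e^n$ implies $B\subset eK$, so $|RZ-r_0Z|\le2eD$ always. We
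conclude that
\begin{equation}\label{E:couple}
\Prob\bigl(|RZ-r_0Z|\ge s\bigr)\le Ce^{-cns^2/D^2}\quad\mbox{for all }s>0.
\end{equation}

If $\varphi$ is $1$-Lipschitz and $a=\E\varphi(r_0Z)$, Herbst's argument gives
$$\Prob\bigl(|\varphi(r_0Z)-a|\ge s\bigr)\le2e^{-c\rho(Z)s^2}.$$
Combined with (\ref{E:couple}), this yields (\ref{E:conc}) for $m_B$ with
$\alpha=c\min\{\rho(Z),n/D^2\}$, and Milman's theorem finishes the proof.
\end{proof}

We apply the proposition to a convex combination of two independent vectors.
One is a slowly varying Gaussian restricted to $K$, which keeps $B_f$ close
to $K$. The other comes from Theorem \ref{T:Strong} and provides the
variance. A sum of this kind also appears in \cite{CS}, where it is instead
the restricted Gaussian, in a special position, which provides the variance.

\begin{proof}[Proof of Theorem \ref{T:Main}]
After an affine map, $K$ has diameter $D\le3\Delta(K)$ and supports a centered
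log-concave measure $\mu$ with covariance $I$. In the symmetric case we can
arrange in addition that $K=-K$. Indeed, if $X,X'$ are independent copies of a
log-concave vector in $K=-K$, then $(X-X')/2$ is a centered log-concave vector
in $K$ with half the covariance. Note that $0\in K$ and $D^2\ge n$.

\medskip

For part (1) it suffices to treat $0<\eps\le1/10$ and obtain distance at most
$1+10\eps$. Let $\delta=\eps^2$, or $\delta=\eps/2$ in the symmetric case. By
Theorem \ref{T:Strong} there is a log-concave vector $Y$ in $K$ with
$\rho(Y)\ge1$ and $\Sigma_Y\ge cI$. In the symmetric case we replace $Y$ by
$(Y-Y')/2$, which is symmetric and has the same properties.

Put $t=\eps n/D^2\le1$. Let $X$ be independent of $Y$, with density $f_0$ with
respect to $m_K$ proportional to $e^{-t|x|^2/2}$ on $K$, and set $f_0=0$
outside $K$. Then $\rho(X)\ge t$, and
$e^{-\eps n/2}\le f_0\le e^{\eps n/2}$ on $K$. The vector
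$$Z=(1-\delta)X+\delta Y$$
is log-concave and takes values in $K$. It is a $1$-Lipschitz image of
$(X,Y)$, so by tensorization and independence,
\begin{equation}\label{E:Z}
\rho(Z)\ge t,\qquad\Sigma_Z\ge c\,\delta^2I.
\end{equation}
Its density with respect to $m_K$ is
$$f(z)=(1-\delta)^{-n}\,\E f_0\left(\frac{z-\delta Y}{1-\delta}\right)
\le e^{2\eps n}.$$

To bound $f$ from below, consider
$p(w)=\Prob(w-\delta Y\in(\eps-\delta)K)$. We claim that
$p(w)\ge(1-\eps)^n$ for some $w\in\eps K$. In the symmetric case $p(0)=1$. In
the general case $p$ vanishes outside $\eps K$ and has integral
$(\eps-\delta)^n|K|$, so its mean over $\eps K$ is $(1-\eps)^n$. Fix such a
$w$, and let $K'=w+(1-\eps)K$. If $z\in K'$ and
$w-\delta Y\in(\eps-\delta)K$, then $z-\delta Y\in(1-\delta)K$ by convexity.
Hence
$$f\ge e^{-\eps n/2}(1-\eps)^n\ge e^{-2\eps n}\quad\mbox{on }K'.$$

Now translate $Z$, $K$ and $K'$ together so that $Z$ is centered, and let
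$B=B_f$. In the symmetric case no translation is needed and $B=-B$. Since
$f(0)\ge1$ and $f$ is log-concave, $f\ge e^{-2\eps n}$ on each segment
$[0,x]$ with $x\in K'$. By (\ref{E:Ball}), the two bounds on $f$ give
$$e^{-2\eps}K'\subset B\subset e^{2\eps}K,$$
so $d(B,K)\le e^{4\eps}/(1-\eps)\le1+10\eps$. By (\ref{E:Z}) and Proposition
\ref{T:Transfer}, $\rho(B)\ge ct$ and $\Sigma_B\ge c\delta^2I$. The affine
map taking $B$ to $\iso B$ therefore has Lipschitz constant at most
$CL_B/\delta\le C/\delta$, and
$$\rho(\iso B)\ge c\,\delta^2t\ge c\,\delta^2\eps\,\frac n{\Delta(K)^2}.$$
This proves (1), including the improvement in the symmetric case.

\medskip

For the upper bound in (2), let $d(B,K)\le r$. By Lemma \ref{T:Upper} and
(\ref{E:Delta}),
$$\tau_1(\iso B)\le\frac{Cn}{\Delta(B)^2}
\le C\min\left\{1,\frac{r^2n}{\Delta(K)^2}\right\}.$$
For the lower bound, return to the position chosen at the start of the proof
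and let
$$K_1=K\cap sB_2^n,\qquad s=\max\{2D/r,\,2\sqrt n\}.$$
Then $\frac2rK\subset K_1\subset K$, and $K_1$ is symmetric if $K$ is. By
Markov's inequality $\mu(K_1)\ge3/4$. The one-dimensional marginals of $\mu$
conditioned on $K_1$ thus have densities at most $4/3$, so this log-concave
measure has covariance at least $cI$. Hence $\Delta(K_1)\le Cs$. Part (1),
applied to $K_1$ with $\eps=1$, gives a body $B$ with $d(B,K)\le r$ and
$$\rho(\iso B)\ge\frac{cn}{s^2}
\ge c\min\left\{1,\frac{r^2n}{\Delta(K)^2}\right\}.$$
In view of (\ref{E:chain}), the proof is complete.
\end{proof}

\section{Relation to random partitions}\label{S:Partitions}

Let $K=-K$ be the unit ball of a norm $\|\cdot\|$ on $\R^n$. Its
{\em separation modulus} $\SEP(K)$ is the infimum of the numbers $\sigma$
with the following property: every finite $S\subset\R^n$ has a random
partition into sets of $\|\cdot\|$-diameter at most $1$, such that any
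$x,y\in S$ are separated with probability at most $\sigma\|x-y\|$. We use
finite sets to avoid questions of measurability. The notion comes from the
work of Bartal in computer science, and has been studied for normed spaces by
Naor \cite{Naor}, to whom we refer for its history. It turns out to determine
how much concentration a renorming can produce.

\begin{thm}\label{T:SEP}
Let $K=-K\subset\R^n$ be a convex body, let $\kappa$ be any of
$\rho,\tau_2,\tau_1$, and let $r\ge2$. Then
$$\sup_{\substack{B=-B\\ d(B,K)\le r}}\kappa(\iso B)\approx
\min\left\{1,\frac{r^2n}{\SEP(K)^2}\right\}.$$
\end{thm}

The separation modulus plainly does not increase on passing to a subspace.
As a result, up to a small perturbation, transportation inequalities are
inherited by all central sections of proportional dimension.

\begin{cor}\label{T:Sections}
Let $K=-K\subset\R^n$ be isotropic, let $E$ be a subspace of dimension
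$k\ge1$, and let $0<\eps\le1$. There is a symmetric isotropic body
$B\subset\R^k$ with $d(B,K\cap E)\le1+\eps$ and
$$\rho(B)\ge c\,\eps^3\,\frac kn\,\tau_1(K).$$
In particular, a symmetric polytope in $\R^k$ with $2n$ facets is within
distance $1+\eps$ of an isotropic body with $\rho\ge c\,\eps^3k/n$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{T:SEP} and Corollary \ref{T:Sections}]
It is enough to show that
\begin{equation}\label{E:SEP}
\SEP(K)\approx\Delta(K).
\end{equation}
The theorem then follows from Theorem \ref{T:Main}(2). For the corollary,
(\ref{E:SEP}), (\ref{E:Delta}) and Lemma \ref{T:Upper} give
$\Delta(K\cap E)^2\le C\Delta(K)^2\le Cn/\tau_1(K)$, and Theorem
\ref{T:Main}(1) applies. A symmetric polytope with $2n$ facets is a linear
image of a central section of the cube of volume one in $\R^n$, for which
$\tau_1\ge c$.

For $n=1$ both sides of (\ref{E:SEP}) are positive constants, so let $n\ge2$.
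Choose a linear position in which $K$ has diameter $D\le2\Delta(K)$ and
supports a log-concave measure with covariance $I$. Theorem \ref{T:Braz},
applied to a translate of $K$, gives a probability density $f$ on $K$ with
$$\|\partial_vf\|_1\le C|v|\le CD\|v\|.$$
We turn $f$ into a partition by the standard device of correlated sampling
(cf.\ \cite{KT,Naor}). For $x\in S$, the set
$A_x=\{(z,s):0<s<f(z-x)\}\subset\R^{n+1}$ has volume one. Draw independent
uniform points from $\bigcup_{x\in S}A_x$, and label each $x$ by the first
point which falls in $A_x$. Points with the same label lie in a translate of
$K$, and $x,y$ receive different labels with probability
$$\frac{|A_x\triangle A_y|}{|A_x\cup A_y|}
\le\|f(\cdot-x)-f(\cdot-y)\|_1\le CD\|x-y\|.$$
After rescaling by $2$, this gives $\SEP(K)\le C\Delta(K)$.

Conversely, let $\sigma>\SEP(K)$, and take a corresponding random partition of
$S_j=2^{-j}\mathbb Z^n\cap[-j,j]^n$. Let $\pi(x)$ be the lexicographically
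first point of the cell of $x$. For $\xi$ uniform on $S_j$ and independent of
the partition, put $V_j=\xi-\pi(\xi)\in K$. Fix a vector $v$ with dyadic
coordinates. As $j\to\infty$, the laws of $\xi$ and $\xi+v$ differ by $o(1)$
in total variation, and $V_j+v=(\xi+v)-\pi(\xi+v)$ outside an event of
probability at most $\sigma\|v\|+o(1)$. So if $V$ is a subsequential weak
limit of the $V_j$, then
$$|\E\varphi(V+v)-\E\varphi(V)|\le2\sigma\|v\|$$
for every continuous $\varphi$ with $|\varphi|\le1$. By continuity this holds
for all $v\in\R^n$. Convolving the law of $V$ with a smooth density supported
in $K/2$, we obtain a smooth density $f_0$, compactly supported in the
interior $\Omega$ of $2K$, with $\|\partial_vf_0\|_1\le2\sigma\|v\|$.

It remains to make this density log-concave. Choose $v_1,\dots,v_m\in K$ whose
convex hull contains $K/2$, and let
$N_i(y)^2=\inprod{v_i}{y}^2+\eta|y|^2$. If $\eta>0$ is small enough and
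$q\in(1,2)$ is close enough to $1$, then $g_0=f_0/\|f_0\|_q$ satisfies
$\int N_i(\nabla g_0)^q<(3\sigma)^q$ for all $i$. Let $g$ be the function
given by Lemma \ref{T:Select}(b). Then $f=g^q$ is a log-concave density on
$2K$, and by H\"older's inequality
$\|\partial_{v_i}f\|_1\le q\|\partial_{v_i}g\|_q\le6\sigma$. Hence
$\|\partial_vf\|_1\le12\sigma$ for all $v\in K$.

Let $\Sigma$ be the covariance of $f$, and let $f_\theta$ be its marginal
density in the direction of a unit vector $\theta$. The corresponding marginal
of $\partial_vf$ is $\inprod v\theta f_\theta'$. So for $v\in K$,
$$12\sigma\ge|\inprod v\theta|\,\|f_\theta'\|_1
\ge2|\inprod v\theta|\,\|f_\theta\|_\infty
\ge\frac{|\inprod v\theta|}{\sqrt{3\inprod{\Sigma\theta}{\theta}}}.$$
Since $\theta$ is arbitrary, $|\Sigma^{-1/2}v|\le12\sqrt3\,\sigma$. Therefore
$\Delta(K)=\Delta(2K)\le C\sigma$, which proves (\ref{E:SEP}).
\end{proof}

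\end{document}
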